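\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{P}

\begin{document}

\title[Critical windows of moment-based PPT criteria]{Critical windows of moment-based PPT criteria for random bipartite states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random state on $\C^d\otimes\C^d$ induced by an environment $\C^s$. Lancien and McShane proved that each fixed level $m$ of the hierarchy of moment-based PPT criteria has a threshold at $s\sim\lambda_md^2$, where $\lambda_m=4\cos^2(\pi/(m+2))$. We let $m$ depend arbitrarily on $d$ and determine, as $d\to\infty$ and uniformly in $s$, the probability that level $m$ is satisfied. The transition takes place in a window around $\lambda_md^2$ whose width has exact order $\min(m,d^{2/3})$. Its profile is Gaussian, with explicit center and variance, when $m=o(d^{2/3})$. When $m$ is proportional to $d^{2/3}$, it is given by an extremal problem on the Airy point process. As a consequence, level $m$ agrees with the full PPT criterion with probability tending to $1$, uniformly in $s$, if and only if $m/d^{2/3}\to\infty$. We also find that the fraction of the Hilbert--Schmidt volume detected by the $p_3$-PPT criterion converges to $0.1855\ldots$ The main tool is a permutation expansion for traces of Chebyshev polynomials in a partially transposed Wishart matrix, with bounds valid for all degrees.
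\end{abstract}


\maketitle

\setcounter{tocdepth}{2}
{\small \tableofcontents}

\section{Introduction}

A bipartite state $\rho$ whose partial transpose $\rho^\Gamma$ has a negative eigenvalue is entangled \cite{Per96,HHH96}. This is the positive partial transpose (PPT) criterion. In experiments, the moments $p_k=\Tr((\rho^\Gamma)^k)$ are easier to reach than the spectrum of $\rho^\Gamma$ \cite{Elb20}. This led Yu, Imai and G\"uhne \cite{YIG21} to a hierarchy of relaxations, whose level $m$ is called the $p_{2m+1}$-PPT criterion and involves only $p_1,\ldots,p_{2m+1}$. On $\C^d\otimes\C^d$, level $d^2-1$ is equivalent to PPT. It is natural to ask how much is lost, on typical states, by stopping earlier.

Lancien and McShane \cite{LM26} studied this question for random states induced by an environment of dimension $s\sim\lambda d^2$. They proved that a fixed level $m$ is typically violated when $\lambda<\lambda_m$ and typically satisfied when $\lambda>\lambda_m$, where
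\[ \lambda_m=4\cos^2\left(\frac{\pi}{m+2}\right). \]
Their theorem leaves out the range $s=\lambda_md^2+o(d^2)$ and, as they point out, it does not apply when $m$ grows with $d$. We remove both restrictions. Here is an informal version of our main result. The precise statements are Theorem \ref{th:main} and Corollaries \ref{cor:window} and \ref{cor:collapse}.

\begin{theorem}[Main result, informal version]
Let $m=m_d$ and $s=s_d$ be arbitrary sequences of positive integers, and let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by $\C^s$. As $d\to\infty$, the probability that $\rho$ satisfies the $p_{2m+1}$-PPT criterion tends to $1$, resp.~$0$, if and only if
\[ \frac{s-\lambda_md^2}{\min(m,d^{2/3})}\longrightarrow+\infty,\quad\text{resp.}\ -\infty. \]
More precisely, up to an error $o(1)$, this probability equals
\[ \Phi\left(\frac{s-\lambda_md^2+2}{\sigma_m}\right)\ \text{ if }\ \frac{m}{d^{2/3}}\to0,\qquad\qquad F_\tau\left(\frac{s-4d^2}{4d^{2/3}}\right)\ \text{ if }\ \frac{m}{d^{2/3}}\to\tau\in(0,\infty]. \]
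Here $\Phi$ is the standard Gaussian distribution function, $\sigma_m$ is explicit and of order $m$, and $F_\tau$ is a continuous distribution function built from the Airy point process.
\end{theorem}

At a fixed level, the transition is thus located up to $O(1)$ environment dimensions, instead of $o(d^2)$. The Hilbert--Schmidt measure, which is the case $s=d^2$, falls inside the window of the first level. We obtain that the $p_3$-PPT criterion detects an asymptotic fraction $\Phi(-2/\sqrt5)\approx18.55\%$ of all states. This explains the frequencies $18.51\%$ and $18.50\%$ found by sampling in \cite[Table II]{YIG21} for $d=30$ and $d=40$. It also answers, for the first level, the question on volumes raised in \cite[Section 8]{LM26}. At the other end of the hierarchy, level $m$ gives the same verdict as PPT with high probability, uniformly in $s$, exactly when $m/d^{2/3}\to\infty$.

The proof in \cite{LM26} goes through Hankel determinants, with constants that depend on $m$. We work with a Rayleigh quotient instead, and expand it in Chebyshev polynomials. Using these polynomials up to degrees of the order of the cube root of the matrix size, and reducing the resulting diagrams to skeletons, is a strategy that we borrow from Feldheim and Sodin \cite{FS10}; see also Okounkov \cite{Oko00}. Three further ingredients are needed here. The first is an inequality for the two cycle counts produced by partial transposition (Lemmas \ref{lem:two-counts} and \ref{lem:skeleton}). The second is a bound that compares the spectral measure with the semicircle law on all polynomials of a given degree simultaneously (Proposition \ref{prop:uniform}). The third is a scaling limit for the Rayleigh quotient (Proposition \ref{prop:deterministic}).

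Sections \ref{sec:hierarchy} and \ref{sec:model} present the criteria, the random model and earlier results. Section \ref{sec:cumulants} contains the combinatorial estimates, and Section \ref{sec:concentration} turns them into concentration bounds. The threshold results are proved in Section \ref{sec:threshold} and extended to local dimensions of bounded ratio in Section \ref{sec:unbalanced}. Section \ref{sec:conclusion} lists open questions. Two auxiliary statements, on extreme eigenvalues and on the coefficients entering $\sigma_m$, are proved in Appendices \ref{app:edge} and \ref{app:coefficients}.

\section{The hierarchy of moment-based PPT criteria}\label{sec:hierarchy}

\subsection{Reminder on the criteria} \hfill\vspace{0.1cm}

A state on $\C^d\otimes\C^d$ is a positive semi-definite matrix $\rho$ of trace $1$. We write $\rho^\Gamma$ for the matrix obtained by transposing the second tensor factor, and we call $\rho$ PPT if $\rho^\Gamma\geq0$. All polynomials below have real coefficients.

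\begin{definition}[\cite{YIG21}]
A state $\rho$ satisfies the $p_{2m+1}$-PPT criterion, or level $m$, if the Hankel matrix $(p_{i+j+1})_{0\leq i,j\leq m}$ is positive semi-definite. Equivalently, $\Tr(\rho^\Gamma q(\rho^\Gamma)^2)\geq0$ for every polynomial $q$ of degree at most $m$.
\end{definition}

\subsection{Reformulation as a Rayleigh quotient} \hfill\vspace{0.1cm}

For a Hermitian matrix $Y$ with eigenvalues $y_1\geq\cdots\geq y_N$, set
\[ R_m(Y):=\sup\left\{\frac{\Tr(Yq(Y)^2)}{\Tr(q(Y)^2)}\ :\ \deg q\leq m,\ q(Y)\neq0\right\}. \]
This is non-decreasing in $m$. If $\rho^\Gamma$ is a positive multiple of $cI-Y$, then $\rho$ satisfies level $m$ if and only if $R_m(Y)\leq c$. The next fact is a classical consequence of Gauss quadrature \cite{Sze75}.

\begin{lemma}\label{lem:gauss}
The supremum $R_m(Y)$ is attained by a polynomial whose zeros are all real and smaller than $R_m(Y)$. Moreover $R_m(Y)\leq y_1$, with equality for $m\geq N-1$.
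\end{lemma}

\begin{proof}
There is a positive measure $\nu$, with atoms $\zeta_1>\cdots>\zeta_l$ and $l\leq m+1$, such that $\Tr f(Y)=\int f\,d\nu$ whenever $\deg f\leq2m+1$. Indeed, take $\sum_i\delta_{y_i}$ if it has at most $m+1$ atoms, and its $(m+1)$-point Gauss quadrature otherwise. Then $R_m(Y)=\zeta_1$, and $\prod_{i\geq2}(y-\zeta_i)$ is a maximizer. The last assertion is clear.
\end{proof}

\section{Random induced states and their thresholds}\label{sec:model}

\subsection{The model} \hfill\vspace{0.1cm}

We write $N=d^2$ and $\lambda=s/N$. The ratio $\lambda$ may depend on $d$. Let $G$ be an $N\times s$ matrix of independent standard complex Gaussian variables, and let $W=GG^*$. The state $\rho=W/\Tr W$ is said to be induced by $\C^s$. It has the law of the marginal on $\C^d\otimes\C^d$ of a uniform pure state on $\C^d\otimes\C^d\otimes\C^s$. For $s=N$, this law is the normalized Hilbert--Schmidt volume \cite{ZS01}. We set
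\[ Y:=\frac{sI-W^\Gamma}{\sqrt{sN}}, \]
so that $\rho^\Gamma$ is a positive multiple of $\sqrt\lambda I-Y$. The quantity that we study is
\begin{equation}\label{eq:criterion}
P_d(m,s):=\Prob\left(\rho\text{ satisfies the }p_{2m+1}\text{-PPT criterion}\right)=\Prob\big(R_m(Y)\leq\sqrt\lambda\big).
\end{equation}
We denote by $Y^{\mathrm G}$ an $N\times N$ GUE matrix with entries of variance $1/N$.

\subsection{Known results} \hfill\vspace{0.1cm}

For fixed $\lambda$, Aubrun \cite{Aub12} proved that the spectrum of $Y$ follows the semicircle law and that its extreme eigenvalues tend to $\pm2$. The PPT threshold is therefore $s\sim4d^2$. Other regimes of dimensions are treated in \cite{BN13,FS13}. Bhosale, Tomsovic and Lakshminarayan \cite{BTL12} predicted a Tracy--Widom law at the PPT threshold, on the basis of a Gaussian model and of simulations. Low-order partially transposed moments of random states were studied in \cite{Car24}, and further moment criteria appear in \cite{ME26}. For the hierarchy on random states, the best previous result that we know of is the following.

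\begin{theorem}[{\cite[Corollary 6.7]{LM26}}]\label{th:LM}
Fix $m\geq1$, and suppose that $s/d^2$ converges to a positive constant. Then $P_d(m,s)\to0$ if this constant is smaller than $\lambda_m$, and $P_d(m,s)\to1$ if it is larger. In both cases the convergence is exponentially fast in $d^{2+2/(2m+1)}$.
\end{theorem}

\section{Cumulants of Chebyshev traces of partially transposed Wishart matrices}\label{sec:cumulants}

We normalize the Chebyshev polynomials by $T_k(2\cos\phi)=2\cos(k\phi)$ and $U_{k-1}(2\cos\phi)=\sin(k\phi)/\sin\phi$, for $k\geq1$. The semicircle average of a function is denoted by
\[ \langle f\rangle:=\frac2\pi\int_0^\pi f(2\cos\phi)\sin^2\phi\,d\phi. \]
The $U_j$ are orthonormal for this average, and $yU_j=U_{j+1}+U_{j-1}$ with $U_{-1}=0$. Also $\langle T_k\rangle=-\delta_{k,2}$. This section estimates the joint cumulants $\kappa$ of the variables
\[ X_k:=\Tr T_k(Y)-N\langle T_k\rangle,\qquad k\geq1. \]
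We write $X_k^{\mathrm G}$ for the same variables with $Y^{\mathrm G}$ in place of $Y$.

\subsection{Wick's formula and diagrams} \hfill\vspace{0.1cm}

Let $\#(\pi)$ be the number of cycles of a permutation $\pi$. For two permutations $\gamma,\pi$ of a set with $n$ elements, define
\[ c_\pm:=\#(\gamma\pi^{\pm1}),\qquad\chi(\gamma,\pi):=n-\#(\pi)-\frac{c_++c_-}{2}, \]
and
\begin{equation}\label{eq:weight}
w(\gamma,\pi):=(sN)^{-n/2}s^{\#(\pi)}d^{\,c_++c_-}=\lambda^{\#(\pi)-n/2}N^{-\chi(\gamma,\pi)}.
\end{equation}

\begin{definition}
Let $k_1,\ldots,k_r\geq1$ have sum $n$, and let $\gamma\in S_n$ be the permutation whose cycles are consecutive intervals of lengths $k_1,\ldots,k_r$. A diagram of type $(k_1,\ldots,k_r)$ is a pair $(\gamma,\pi)$, with $\pi\in S_n$, such that
\begin{enumerate}
\item $\pi$ has no fixed point and no $2$-cycle of the form $(i\ \gamma(i))$;
\item the group generated by $\gamma$ and $\pi$ is transitive.
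\end{enumerate}
It is a pairing if all cycles of $\pi$ have length $2$.
\end{definition}

The cancellation in the next proof is the usual reason why Chebyshev polynomials diagonalize GUE fluctuations; see \cite{Joh98,KMS07}.

\begin{proposition}\label{prop:expansion}
We have $\kappa(X_{k_1},\ldots,X_{k_r})=(-1)^n\sum w(\gamma,\pi)$, where the sum runs over the diagrams of type $(k_1,\ldots,k_r)$. The same formula holds for the $X_k^{\mathrm G}$, with the sum restricted to pairings.
\end{proposition}

\begin{proof}
Wick's formula gives $\E\prod_{i=1}^nW_{u_iv_i}=\sum_{\pi\in S_n}s^{\#(\pi)}\prod_i\delta_{u_i,v_{\pi(i)}}$. Replacing $W$ by $W-sI$ removes the permutations with a fixed point. In a product of traces of the partial transpose, the indices of one tensor factor must be constant on the cycles of $\gamma\pi$, and those of the other factor on the cycles of $\gamma\pi^{-1}$, up to a relabeling (see \cite[Propositions 4.3 and 4.5]{LM26}). Hence
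\begin{equation}\label{eq:wick}
\E\prod_{j=1}^r\Tr(Y^{k_j})=(-1)^n\sum_{\pi\text{ without fixed point}}w(\gamma,\pi).
\end{equation}
If all cycles of $\pi$ have length $2$, then $w(\gamma,\pi)=N^{\#(\gamma\pi)-n/2}$. These terms form Wick's formula for $Y^{\mathrm G}$.

For a cycle of $\gamma$ of length $k$, the formula for the matching polynomial of a cycle graph reads
\[ T_k(y)+\delta_{k,2}=\sum_M(-1)^{|M|}y^{k-2|M|}. \]
Here $M$ runs over the families of disjoint two-element sets $\{i,\gamma(i)\}$ in that cycle, and the cases $k=1,2$ are checked directly. Since $\E Y^2=I$, a $2$-cycle $(i\ \gamma(i))$ in the Wick expansion replaces two adjacent factors $Y$ by the identity. Given such families $M_1,\ldots,M_r$, the terms of \eqref{eq:wick} in which all their members are cycles of $\pi$ therefore add up to $\E\prod_j\Tr(Y^{k_j-2|M_j|})$. By inclusion--exclusion, $\E\prod_jX_{k_j}$ is the sum \eqref{eq:wick} restricted by condition (1). This condition and the signed weight both factorize over the orbits of the group generated by $\gamma$ and $\pi$. The moment--cumulant formula then shows that cumulants are obtained by imposing (2) as well. The same argument applies to $Y^{\mathrm G}$.
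\end{proof}

\subsection{Combinatorics of permutations} \hfill\vspace{0.1cm}

Let $o(\alpha,\beta)$ be the number of orbits of the group generated by $\alpha,\beta\in S_n$. Euler's formula for hypermaps \cite[Chapter 1]{LZ04} states that
\begin{equation}\label{eq:euler}
n+2o(\alpha,\beta)-\#(\alpha)-\#(\beta)-\#(\alpha\beta)\in\{0,2,4,\ldots\}.
\end{equation}
Applied to $(\gamma,\pi)$ and $(\gamma,\pi^{-1})$, it shows that the exponent $\chi$ of a diagram is an integer and that $\chi\geq r-2$.

Let $t(\pi)$ be the number of $2$-cycles of $\pi$. Let $v(\pi)$ be the sum of $\lceil\ell/2\rceil-1$ over the cycles of $\pi$, where $\ell$ is the length of the cycle. A diagram is a pairing exactly when $v(\pi)=0$, and every diagram satisfies
\begin{equation}\label{eq:size}
n\leq2t(\pi)+4v(\pi).
\end{equation}

\begin{lemma}\label{lem:two-counts}
Let $\gamma,\pi\in S_n$, and let $n_{\mathrm o}$ be the number of cycles of $\pi$ of odd length. Then $c_++c_-\leq n+2o(\gamma,\pi)-n_{\mathrm o}$. Equivalently, $\chi(\gamma,\pi)\geq v(\pi)-o(\gamma,\pi)$.
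\end{lemma}

\begin{proof}
Let $n_{\mathrm e}$ be the number of cycles of even length. Put $\alpha=\pi\gamma^{-1}$ and $\beta=\gamma\pi$. They have $c_-$ and $c_+$ cycles, and $\alpha\beta=\pi^2$ has $n_{\mathrm o}+2n_{\mathrm e}$ cycles. The orbits of $\alpha,\beta$ are unions of cycles of $\pi^2$. Adding $\pi$ to the generators yields the group generated by $\gamma,\pi$, and its only effect on orbits is to join the two halves of each even cycle of $\pi$. Thus $o(\alpha,\beta)\leq o(\gamma,\pi)+n_{\mathrm e}$, and \eqref{eq:euler} gives the first inequality. The second is the same, since $v(\pi)=(n+n_{\mathrm o})/2-\#(\pi)$.
\end{proof}

We now simplify diagrams by merging parallel $2$-cycles. Let $\mathcal P$ be the set of points in the $2$-cycles of $\pi$. By condition (1), $\gamma\pi$ fixes no point of $\mathcal P$. Suppose that $\gamma\pi$ has a $2$-cycle $(j\ i')$ contained in $\mathcal P$. Put $i=\pi(j)$ and $j'=\pi(i')$, so that $\gamma(i)=i'$ and $\gamma(j')=j$.

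If $\{i,j\}=\{i',j'\}$, then $\gamma$ fixes $i$ and $j$, and $n=r=2$ by transitivity. We call this the \emph{trivial diagram}. Otherwise, we erase $i'$ and $j'$ from the cycles of $\gamma$ and $\pi$. The effect on each of $\gamma\pi^{\pm1}$ is to delete the cycle $(j\ i')$ and to rename $j'$ as $j$. After relabeling, we get a diagram with the same values of $r$, $v$, $\#(\pi)-n/2$ and $\chi$, hence with the same weight.

A \emph{skeleton} is a diagram on which this operation cannot be performed. We assign a skeleton to every diagram by repeating the operation in some order. The diagram is recovered from its skeleton in two steps. First, each $2$-cycle $(i\ j)$ is replaced by a band $(i_1\ j_1)\cdots(i_\ell\ j_\ell)$ of some width $\ell\geq1$, with the strings $i_1,\ldots,i_\ell$ and $j_\ell,\ldots,j_1$ taking the places of $i$ and $j$ in $\gamma$. Second, a first point is chosen in each cycle of $\gamma$. If all $k_j\leq K$, the widths have sum at most $rK$. So a skeleton with $t(\pi)=t$ is assigned to at most
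\begin{equation}\label{eq:fibre}
K^r\binom{rK}{t}
\end{equation}
diagrams with $k_1,\ldots,k_r\leq K$.

\begin{lemma}\label{lem:skeleton}
Every skeleton has $\chi\geq0$. If $\chi=0$, then either the skeleton is trivial, or $\pi$ is a single cycle of length $3$ or $4$. If $\chi\geq1$, then $n\leq12\chi$ and $t(\pi)\leq3\chi$, and moreover $t(\pi)\leq3\chi-1$ unless the skeleton is a pairing.
\end{lemma}

\begin{proof}
Write $t=t(\pi)$ and $v=v(\pi)$. If $t=0$, then $1\leq v\leq\chi+1$ by Lemma \ref{lem:two-counts}, and all claims follow from \eqref{eq:size}. It is therefore enough to show that a non-trivial skeleton with $t\geq1$ satisfies
\begin{equation}\label{eq:key}
t+v\leq3\chi.
\end{equation}

Let $\mathcal S$ be the complement of $\mathcal P$, which may be empty. Write $\pi=\pi_{\mathcal P}\pi_{\mathcal S}$ accordingly, and put $\eta=\gamma\pi_{\mathcal P}$, so that $\gamma\pi^{\pm1}=\eta\pi_{\mathcal S}^{\pm1}$. Let $c_0$ be the number of cycles of $\eta$ contained in $\mathcal P$, and let $\gamma'$ be the first-return map of $\eta$ to $\mathcal S$. The permutations $\gamma\pi^{\pm1}$ have the same $c_0$ cycles inside $\mathcal P$, and their first-return maps to $\mathcal S$ are $\gamma'\pi_{\mathcal S}^{\pm1}$. Let $o$ be the number of orbits of $\gamma',\pi_{\mathcal S}$ on $\mathcal S$. Lemma \ref{lem:two-counts}, applied on $\mathcal S$, gives
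\[ \chi=t-c_0+\chi(\gamma',\pi_{\mathcal S})\geq t-c_0+v-o. \]

Each of these $o$ orbits contains a cycle of $\pi$ of length at least $3$, so $o\leq v$. Each also contains a point $i$ with $\gamma(i)\in\mathcal P$. Otherwise $\gamma'=\gamma$ on the orbit, which would then be invariant under $\gamma$ and $\pi$, contradicting transitivity since $\mathcal P\neq\emptyset$. This gives $o$ distinct points $\gamma(i)=\eta(i)$ of $\mathcal P$ that lie on cycles of $\eta$ meeting $\mathcal S$. In a non-trivial skeleton, the cycles of $\eta$ contained in $\mathcal P$ have length at least $3$. Hence $3c_0\leq2t-o$, and $3\chi\geq t+3v-2o\geq t+v$.
\end{proof}

\begin{lemma}\label{lem:count}
For $r,\chi\geq1$, there are at most $(C_r\chi)^\chi$ skeletons with $\#(\gamma)=r$ and exponent $\chi$, where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Fix $\gamma\in S_n$, and let $G_n$ be an $n\times n$ standard complex Gaussian matrix. We use the inequality $n^{(c_++c_-)/2}\leq(n^{c_+}+n^{c_-})/2$, the symmetry $\pi\mapsto\pi^{-1}$ and Wick's formula for $G_n$ to get
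\[ \sum_{\pi\in S_n}n^{-\chi(\gamma,\pi)}\leq n^{-n}\sum_{\pi\in S_n}n^{\#(\pi)+\#(\gamma\pi)}=n^{-n}\E\prod_{j=1}^r\Tr\big((G_nG_n^*)^{k_j}\big)\leq n^{r-n}\E\|G_n\|_\infty^{2n}\leq C^nn^r. \]
The last step holds because $\E\|G_n\|_\infty\leq C\sqrt n$ and the operator norm has Gaussian concentration. So at most $C^nn^{r+\chi}$ permutations $\pi$ have exponent $\chi$. It remains to sum over the at most $2^n$ choices of $\gamma$ and over $n\leq12\chi$.
\end{proof}

\subsection{Estimates on the cumulants} \hfill\vspace{0.1cm}

Let $g_1,g_2,\ldots$ be independent standard real Gaussian variables. Set $\xi_k=\sqrt k\,g_k$ for $k\notin\{2,3,4\}$, and
\begin{equation}\label{eq:xi}
\xi_2=\sqrt2\,g_2-\frac{2}{\sqrt\lambda}\,g_1,\qquad\xi_3=\sqrt3\,g_3-\frac2{\sqrt\lambda},\qquad\xi_4=2g_4+\frac2\lambda.
\end{equation}

\begin{theorem}\label{th:cumulants}
For every $r\geq1$ there is a constant $C$ such that, for all $d,K\geq1$ and $\lambda\geq1/4$, with $u=K^3/N$,
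\begin{align}
\sum_{k_1,\ldots,k_r\leq K}\big|\kappa(X_{k_1},\ldots,X_{k_r})-\kappa(\xi_{k_1},\ldots,\xi_{k_r})\big|&\leq CK^ru\,e^{C\sqrt u},\label{eq:cum-gauss}\\
\sum_{k_1,\ldots,k_r\leq K}\big|\kappa(X_{k_1},\ldots,X_{k_r})\big|&\leq CK^re^{C\sqrt u},\label{eq:cum-size}\\
\sum_{k_1,\ldots,k_r\leq K}\big|\kappa(X_{k_1},\ldots,X_{k_r})-\kappa(X^{\mathrm G}_{k_1},\ldots,X^{\mathrm G}_{k_r})\big|&\leq CK^{r-1}e^{C\sqrt u}.\label{eq:cum-gue}
\end{align}
\end{theorem}

\begin{proof}
We first list the diagrams with $\chi=0$, using Lemma \ref{lem:skeleton} and $r\leq\chi+2$.
\begin{itemize}
\item The trivial skeleton gives $k$ diagrams of type $(k,k)$, each of weight $1$.
\item If $n=3$, both $3$-cycles have $\chi=0$ for each of the types $(3)$, $(1,2)$ and $(2,1)$. Their weight is $\lambda^{-1/2}$.
\item If $\pi=(a\,b\,c\,e)$ is a $4$-cycle, we need $c_++c_-=6$, and the weight is then $\lambda^{-1}$. For $r=1$ we have $c_\pm\in\{2,4\}$, and the solutions are $\pi=\gamma^{\pm1}$. For $r=2$ we have $c_\pm\in\{1,3\}$, so $\gamma\pi^{\pm1}$ must be the two transpositions whose product is $\pi^2$. This means that $\gamma=(a\,b)(c\,e)$ or $\gamma=(a\,e)(b\,c)$, and gives four diagrams of type $(2,2)$.
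\end{itemize}
With the sign $(-1)^n$, these contributions are exactly the cumulants of the $\xi_k$.

Now consider the diagrams with $\chi\geq1$ and all $k_j\leq K$. They have $\chi\leq rK$. Their weight can be computed on their skeleton, so it is at most $2^{12\chi}N^{-\chi}$. In \eqref{eq:fibre} we have $t\leq3\chi\leq3rK$, and thus
\[ \binom{rK}{t}\leq\binom{6rK}{3\chi}\leq\left(\frac{CK}{\chi}\right)^{3\chi}. \]
By Lemma \ref{lem:count}, the total weight of these diagrams is at most
\[ K^r\sum_{\chi\geq1}\left(\frac{C\chi}{N}\right)^\chi\left(\frac{CK}\chi\right)^{3\chi}=K^r\sum_{\chi\geq1}\left(\frac{C'u}{\chi^2}\right)^\chi\leq C''K^ru\,e^{C''\sqrt u}, \]
where we used $(2\chi)^{2\chi}\geq(2\chi-2)!$. This proves \eqref{eq:cum-gauss}, and \eqref{eq:cum-size} follows.

Only diagrams that are not pairings contribute to \eqref{eq:cum-gue}. Those with $\chi=0$ have bounded total weight. The others have $t\leq3\chi-1$, and $\binom{6rK}{3\chi-1}\leq\frac\chi K\binom{6rK}{3\chi}$. The previous computation thus gains a factor $1/K$.
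\end{proof}

\section{Concentration of polynomial statistics and of the Rayleigh quotient}\label{sec:concentration}

\subsection{A simultaneous bound for all polynomials of a given degree} \hfill\vspace{0.1cm}

The polynomial that achieves $R_m(Y)$ is random, so we need a bound that holds for all polynomials at once. Define
\[ \Delta(f):=\frac1N\Tr f(Y)-\langle f\rangle,\qquad Z(\phi):=\sum_{k=1}^KX_k\cos(k\phi),\qquad\Lambda_K:=\sup_{0\leq\phi\leq\pi}\frac{|Z(\phi)|}{K(1+K\sin\phi)}. \]
These quantities make sense for any $N\times N$ Hermitian matrix $Y$.

\begin{proposition}\label{prop:uniform}
Let $u=K^3/N$. For every Hermitian $Y$, every polynomial $f$ of degree at most $K$ and every $M\geq1$,
\begin{align}
|\Delta(f)|&\leq\frac{\Lambda_Ku}{M}\langle|f|\rangle+\frac{2\Lambda_KM^2}{N}\sup_{K\sin\phi\leq M}|f(2\cos\phi)|,\label{eq:local}\\
|\Delta(f)|&\leq17\Lambda_Ku\,\langle|f|\rangle.\label{eq:global}
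\end{align}
For the random matrix $Y$ with $\lambda\geq1/4$, we have $\E\Lambda_K^2\leq Ce^{C\sqrt u}$ with an absolute constant $C$.
\end{proposition}

\begin{proof}
Expanding $f$ in the basis $1,T_1,\ldots,T_K$ gives
\[ \Delta(f)=\frac1{\pi N}\int_0^\pi f(2\cos\phi)Z(\phi)\,d\phi. \]
Where $K\sin\phi>M$, we have $|Z(\phi)|\leq2\Lambda_KK^3\sin^2\phi/M$. The remaining set has length at most $\pi M/K$, and $|Z|\leq2\Lambda_KKM$ on it. This proves \eqref{eq:local}. Next, $f=\sum_{j\leq K}\langle fU_j\rangle U_j$ and $|U_j|\leq j+1$ on $[-2,2]$, so $|f|\leq8K^3\langle|f|\rangle$ on this interval. Taking $M=1$ gives \eqref{eq:global}.

By \eqref{eq:cum-size} for $r=1,2$, we have $\E Z(\phi)^2\leq AK^2$ and $\E Z'(\phi)^2\leq AK^4$, where $A=Ce^{C\sqrt u}$. For $1\leq j\leq K$ and $I_j=[(j-1)\pi/K,j\pi/K]$, it follows that
\[ \E\sup_{I_j}Z^2\leq\frac{2K}\pi\int_{I_j}\E Z^2+\frac{2\pi}K\int_{I_j}\E Z'^2\leq CAK^2. \]
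On $I_j$ we have $1+K\sin\phi\geq\min(j,K+1-j)$. Hence $\E\Lambda_K^2\leq2CA\sum_{j\geq1}j^{-2}$.
\end{proof}

\subsection{Consequence for the Rayleigh quotient} \hfill\vspace{0.1cm}

For $m\geq1$, put $L=m+2$ and $\theta=\pi/L$, so that $\sqrt{\lambda_m}=2\cos\theta$. On polynomials of degree at most $m$, consider the bilinear forms
\[ A_0(p,q)=\langle(2-y)pq\rangle,\qquad B_0(p,q)=\langle pq\rangle. \]
We abbreviate $A_0(q,q)$ to $A_0(q)$, and likewise for other forms. In the $B_0$-orthonormal basis $U_0,\ldots,U_m$, the matrix of $A_0$ is tridiagonal with entries $-1,2,-1$. Its eigenvalues are $2-2\cos(l\theta)$ for $1\leq l\leq m+1$. The smallest is $\mu_0=2-2\cos\theta$, and the next is $2(1+\cos\theta)\mu_0\geq3\mu_0$. Set
\[ q_m:=\sqrt{\frac2L}\sum_{j=1}^{L-1}\sin(j\theta)U_{j-1},\qquad f_m:=(y-2\cos\theta)q_m^2. \]
Then $q_m$ is a unit eigenvector for $\mu_0$, and $\langle f_m\rangle=0$.

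\begin{lemma}\label{lem:perturbation}
Let $\epsilon\leq1/10$. Suppose that $|\Delta(f)|\leq\epsilon\langle|f|\rangle$ whenever $\deg f\leq2m+1$. Then
\[ \big|R_m(Y)-\sqrt{\lambda_m}-\Delta(f_m)\big|\leq14\epsilon^2\theta^2. \]
\end{lemma}

\begin{proof}
Define $A,B$ like $A_0,B_0$, with the normalized trace at $Y$ in place of $\langle\cdot\rangle$. By the Cauchy--Schwarz inequality, $|(A-A_0)(p,q)|\leq\epsilon\sqrt{A_0(p)A_0(q)}$, and the same holds for $B-B_0$. Let $\mu=\mu_0-\Delta(f_m)$ and $D=A-\mu B$. The quantity to be bounded is $|\inf_qD(q)/B(q)|$.

Since $\langle|f_m|\rangle\leq2\mu_0$, we have $|\mu-\mu_0|\leq2\epsilon\mu_0$. Also $A(q_m)-\mu_0B(q_m)=\mu-\mu_0$, so
\[ |D(q_m)|=|\mu-\mu_0|\,|1-B(q_m)|\leq2\epsilon^2\mu_0. \]
The infimum is thus at most $3\epsilon^2\mu_0$. For the lower bound, write $q=cq_m+p$ with $B_0(q_m,p)=0$. Then $A_0(q_m,p)=0$ and $A_0(p)\geq3\mu_0B_0(p)$. As $0<\mu\leq1.2\mu_0$, we get
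\[ |D(q_m,p)|\leq2\epsilon\sqrt{\mu_0A_0(p)},\qquad D(p)\geq0.9A_0(p)-1.32\mu_0B_0(p)\geq0.4A_0(p). \]
Therefore
\[ D(q)\geq-2\epsilon^2\mu_0c^2-4\epsilon|c|\sqrt{\mu_0A_0(p)}+0.4A_0(p)\geq-12\epsilon^2\mu_0c^2. \]
We conclude with $c^2\leq B_0(q)\leq B(q)/0.9$ and $\mu_0\leq\theta^2$.
\end{proof}

\section{Threshold results at all levels}\label{sec:threshold}

In this section $m$ and $s$ depend on $d$, and limits are taken as $d\to\infty$.

\subsection{Levels much smaller than \texorpdfstring{$d^{2/3}$}{d\^{}(2/3)}} \hfill\vspace{0.1cm}

Let $\omega_k=1$ for odd $k$ and $\omega_k=\cos\theta$ for even $k$. Define
\begin{equation}\label{eq:a-sigma}
a_k:=\frac1{2L}\left(\frac{\sin(k\theta)}{\sin\theta}+(2L-k)\omega_k\right),\qquad\sigma_m^2:=4\lambda_m\sum_{k=2}^{2m+1}ka_k^2.
\end{equation}
We show in Appendix \ref{app:coefficients} that $a_k$ is the coefficient of $T_k$ in $f_m$, for $1\leq k\leq2L+1$. So $N\Delta(f_m)=\sum_{k=1}^{2m+1}a_kX_k$. The first values are
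\begin{equation}\label{eq:first-a}
a_1=1,\qquad a_2=\cos\theta,\qquad a_3=1-\frac{2\sin^2\theta}L,\qquad a_4=\cos\theta\left(1-\frac{4\sin^2\theta}L\right).
\end{equation}
In particular $\sigma_1^2=5$. We have $|a_k|\leq1$ for $k\leq2L$, and $a_k\geq1/4$ for $k\leq L$. Hence $\sigma_m/m$ lies between two positive absolute constants.

\begin{theorem}\label{th:clt}
Suppose that $\lambda\geq1/4$ and $1\leq m=o(d^{2/3})$. Set
\[ b(\lambda)=-\frac{2a_3}{\sqrt\lambda}+\frac{2a_4}\lambda,\qquad V(\lambda)=\left(1-\sqrt{\frac{\lambda_m}{\lambda}}\right)^2+\frac{\sigma_m^2}{4\lambda_m}. \]
Then $\big(N(R_m(Y)-\sqrt{\lambda_m})-b(\lambda)\big)/\sqrt{V(\lambda)}$ converges in law to a standard Gaussian variable.
\end{theorem}

\begin{proof}
Take $K=2m+1$, so that $u=K^3/N\to0$. By \eqref{eq:xi} and \eqref{eq:first-a}, the variable $\sum_{k\leq K}a_k\xi_k$ is Gaussian with mean $b(\lambda)$ and variance $V(\lambda)$. The mean is bounded and the variance is of order $m^2$. By \eqref{eq:cum-gauss}, each cumulant of $m^{-1}\sum a_kX_k$ differs by $O(u)$ from that of $m^{-1}\sum a_k\xi_k$. The claim therefore holds with $N\Delta(f_m)$ in place of $N(R_m(Y)-\sqrt{\lambda_m})$.

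By Proposition \ref{prop:uniform}, $\Lambda_K$ is tight. With probability tending to $1$, Lemma \ref{lem:perturbation} then applies with $\epsilon=17\Lambda_Ku$. The two quantities differ by at most $CN\Lambda_K^2u^2/m^2\leq C'\Lambda_K^2um$, which is $o(m)$ in probability.
\end{proof}

\subsection{Levels of order \texorpdfstring{$d^{2/3}$}{d\^{}(2/3)}} \hfill\vspace{0.1cm}

At these levels, the criterion is sensitive to individual eigenvalues. We rescale the two ends of the spectrum by
\[ h=N^{-1/3},\qquad y_i=2+h^2x_i,\qquad y_{N+1-i}=-2-h^2x_i'. \]
Let $\mathfrak a=(\mathfrak a_1>\mathfrak a_2>\cdots)$ be the Airy point process, that is, the determinantal process with the Airy kernel. The distribution function $F_\infty$ of $\mathfrak a_1$ is the GUE Tracy--Widom distribution \cite{TW94}. It is continuous, with values in $(0,1)$. The following consequence of Theorem \ref{th:cumulants} is proved in Appendix \ref{app:edge}.

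\begin{proposition}\label{prop:edge}
If $\lambda\geq1/4$, then each of the sequences $(x_i)$ and $(x_i')$ converges to $\mathfrak a$ in finite-dimensional distributions.
\end{proposition}

Call a real sequence $\alpha=(\alpha_i)_{i\geq1}$ \emph{admissible} if it is strictly decreasing and $-\alpha_i/i^{2/3}$ has a finite positive limit. The number of points of $\mathfrak a$ in $[-R,\infty)$ has mean asymptotic to $2R^{3/2}/(3\pi)$, and its variance is at most its mean. By Chebyshev's inequality and the Borel--Cantelli lemma, $\mathfrak a$ is almost surely admissible.

For $0<\tau<\infty$ and a real function $\psi\in L^2(0,\tau)$, set
\[ Q_\psi(x):=\int_0^\tau\psi(t)\frac{\sinh(t\sqrt x)}{\sqrt x}\,dt. \]
This function is entire, and it is non-zero when $\psi\neq0$ because the sine transform is injective. It obeys a bound of the form
\begin{equation}\label{eq:growth}
|Q(x)|\leq Ce^{C\sqrt{|x|}},\qquad x\in\C.
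\end{equation}
By Jensen's formula, a non-zero entire function obeying \eqref{eq:growth} has $O(\sqrt R)$ zeros of modulus at most $R$. We will use this in the following form.
\begin{itemize}
\item[(U)] An entire function that obeys \eqref{eq:growth} and vanishes at all but finitely many points of an admissible sequence is identically zero.
\end{itemize}
If $\psi\in C_c^\infty(0,\tau)$, integration by parts shows that $Q_\psi$ decays faster than any power at $-\infty$. The next definition therefore makes sense.

\begin{definition}\label{def:Theta}
For $0<\tau<\infty$ and admissible $\alpha$, set
\[ \mathcal R_\alpha(Q):=\frac{\sum_i\alpha_iQ(\alpha_i)^2}{\sum_iQ(\alpha_i)^2},\qquad\Theta_\tau(\alpha):=\sup\big\{\mathcal R_\alpha(Q_\psi):\psi\in C_c^\infty(0,\tau),\ \psi\neq0\big\}. \]
We denote by $F_\tau$ the distribution function of $\Theta_\tau(\mathfrak a)$.
\end{definition}

\begin{proposition}\label{prop:deterministic}
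Consider deterministic Hermitian matrices $Y$ of size $N\to\infty$, and levels $m$ with $mh\to\tau\in(0,\infty)$. Suppose that $\Lambda_{2m+2}$ stays bounded, and that $x_i\to\alpha_i$ and $x_i'\to\alpha_i'$ for each $i$, where $\alpha$ and $\alpha'$ are admissible. Then:
\begin{enumerate}
\item $h^{-2}(R_m(Y)-2)\to\Theta_\tau(\alpha)$;
\item $\Theta_\tau(\alpha)$ is also the supremum of $\mathcal R_\alpha(Q_\psi)$ over non-zero $\psi$ in the Sobolev space $H_0^1(0,\tau)$;
\item $\Theta_\tau(\alpha)<\alpha_1$, and replacing $\alpha_1$ by any larger number strictly increases $\Theta_\tau(\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Theta^{(N)}=h^{-2}(R_m(Y)-2)$ and $K=2m+2$. Constants may depend on the sequence of matrices. By \eqref{eq:global},
\begin{equation}\label{eq:upper-frame}
|\Tr f(Y)|\leq CN\langle|f|\rangle\qquad\text{for }\deg f\leq K.
\end{equation}

We first set up the scaling. Let $\psi\in H^1(0,\infty)$ vanish at $0$ and on $[(m+2)h,\infty)$. Put $\psi_j=\psi(jh)$ and $e_j=2\psi_j-\psi_{j-1}-\psi_{j+1}$. We associate with $\psi$ the polynomial
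\begin{equation}\label{eq:q-psi}
q=h^2\sum_{j=1}^{m+1}\psi_jU_{j-1},\qquad\text{for which}\qquad(2-y)q=h^2\sum_{j=1}^{m+2}e_jU_{j-1}.
\end{equation}
By orthonormality,
\begin{equation}\label{eq:norms}
N\langle q^2\rangle=h\sum_j\psi_j^2,\qquad\frac N{h^2}\langle(2-y)q^2\rangle=\frac1h\sum_{j\geq0}(\psi_{j+1}-\psi_j)^2,\qquad\frac N{h^4}\langle(2-y)^2q^2\rangle=\frac1{h^3}\sum_je_j^2.
\end{equation}
The middle quantity is at most $\|\psi'\|_2^2$, with equality when $\psi$ is affine between consecutive multiples of $h$. Every polynomial of degree at most $m$ comes from such a piecewise affine $\psi$. We also have
\[ U_{j-1}(2+z)=\sum_{l=0}^{j-1}\frac{j(j^2-1)\cdots(j^2-l^2)}{(2l+1)!}z^l. \]
So for bounded $jh$, the functions $hU_{j-1}(2+h^2x)$ obey \eqref{eq:growth} uniformly. Their difference with $\sinh(jh\sqrt x)/\sqrt x$ tends to $0$, uniformly in $j$ and locally uniformly in $x\in\C$.

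\emph{Step 1: lower bound.} Fix a non-zero $\psi\in C_c^\infty(0,\tau)$, and define $q$ by \eqref{eq:q-psi} for large $N$. Then $q(2+h^2x)\to Q_\psi(x)$ locally uniformly. Since $e_j=O(h^2)$, \eqref{eq:upper-frame} and \eqref{eq:norms} show that $\sum_ix_i^2q(y_i)^2$ stays bounded. As $\alpha_i\to-\infty$ and the $x_i$ are ordered, the tails of $\sum_i(1+|x_i|)q(y_i)^2$ are uniformly small. We can thus pass to the limit term by term, and
\[ \Theta^{(N)}\geq\frac{\sum_ix_iq(y_i)^2}{\sum_iq(y_i)^2}\longrightarrow\mathcal R_\alpha(Q_\psi). \]
Hence $\liminf\Theta^{(N)}\geq\Theta_\tau(\alpha)$.

Since $|x_i|\leq2|x_1|-x_i$, the same two formulas give $\sum_i(1+|x_i|)q(y_i)^2\leq C\|\psi'\|_2^2$, with $C$ independent of $\psi$. In the limit,
\[ \sum_i(1+|\alpha_i|)Q_\psi(\alpha_i)^2\leq C\|\psi'\|_2^2. \]
By density and Fatou's lemma, this holds on all of $H_0^1(0,\tau)$. The numerator and denominator of $\mathcal R_\alpha(Q_\psi)$ are therefore continuous on this space, and the denominator is positive for $\psi\neq0$ by (U). This proves (2).

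\emph{Step 2: limits of maximizers.} Now let $q$ be a maximizer as in Lemma \ref{lem:gauss}, normalized so that its piecewise affine function $\psi^{(N)}$ has a derivative of $L^2$ norm $1$. The sequence $\Theta^{(N)}$ is bounded, by Step 1 and because $\Theta^{(N)}\leq x_1$. From any subsequence we can extract one along which $\Theta^{(N)}$ has a limit $\Theta$, and $\psi^{(N)}$ converges uniformly to some $\psi\in H_0^1(0,\tau)$. Then $q(2+h^2x)\to Q(x):=Q_\psi(x)$ locally uniformly.

At the other edge, put $\tilde q(x)=h^{-1}q(-2-h^2x)$. By \eqref{eq:q-psi},
\[ (4+h^2x)\,\tilde q(x)=\sum_j(-1)^{j-1}e_j\,hU_{j-1}(2+h^2x),\qquad\text{with}\quad\sum_j|e_j|\leq2\big\|(\psi^{(N)})'\big\|_1\leq C. \]
By Montel's theorem, we may also assume that $\tilde q$ converges locally uniformly to an entire function $\tilde Q$ obeying \eqref{eq:growth}. Maximality of $q$ means that
\begin{equation}\label{eq:balance}
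\sum_i\big(\Theta^{(N)}-x_i\big)q(y_i)^2=0.
\end{equation}
Fix $i_0$ with $\alpha_{i_0}<\Theta-1$. For large $N$, the weights $\Theta^{(N)}-x_i$ with $i\geq i_0$ are at least $1$.

\emph{Step 3: the limit $Q$ is non-zero.} Suppose that $Q=0$. The terms of \eqref{eq:balance} with $i<i_0$ tend to $0$, hence so does the sum of the others. It follows that
\begin{equation}\label{eq:vanish}
\sum_i(1+|x_i|)q(y_i)^2\longrightarrow0.
\end{equation}
For fixed $j$ and $i=N+1-j$, the term $|x_i|q(y_i)^2$ tends to $4\tilde Q(\alpha_j')^2$. So $\tilde Q=0$ by (U).

Apply \eqref{eq:local} to $f=Nh^{-2}(2-y)q^2$. By our normalization, $\langle|f|\rangle=\langle f\rangle=1$. By \eqref{eq:vanish}, $N^{-1}\Tr f(Y)=-\sum_ix_iq(y_i)^2\to0$, so that $|\Delta(f)|\to1$. For fixed $M$, the points $2\cos\phi$ with $K\sin\phi\leq M$ have the form $\pm(2+h^2x)$ with $x$ bounded. At these points $f/N$ equals $-xq(2+h^2x)^2$ or $(4+h^2x)\tilde q(x)^2$, and both tend to $0$ uniformly. We obtain $1\leq C/M$ for every $M\geq1$, which is absurd.

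\emph{Step 4: conclusion.} Fatou's lemma, applied to the terms $i\geq i_0$ of \eqref{eq:balance}, gives $\sum_i(\Theta-\alpha_i)Q(\alpha_i)^2\leq0$. Since $Q\neq0$, we get $\Theta\leq\mathcal R_\alpha(Q)\leq\Theta_\tau(\alpha)$ by (2). Together with Step 1, this proves (1) and shows that $\Theta=\Theta_\tau(\alpha)=\mathcal R_\alpha(Q)$.

By (U), $Q(\alpha_i)\neq0$ for some $i\geq2$, so $\Theta<\alpha_1$. By Lemma \ref{lem:gauss}, $|q|$ is non-decreasing on $[R_m(Y),\infty)$. So $|Q|$ is non-decreasing on $(\Theta,\infty)$, and it is positive there because its zeros are isolated. Thus $(x-\Theta)Q(x)^2$ is strictly increasing for $x>\Theta$. Increasing $\alpha_1$ makes $\sum_i(\alpha_i-\Theta)Q(\alpha_i)^2$ positive. By the continuity established in Step 1, the sum remains positive for an approximation of $\psi$ in $C_c^\infty(0,\tau)$. This proves (3).
\end{proof}

To study $F_\tau$, we use a theorem of Bufetov \cite[Theorem 1.4]{Buf18}: for every compactly supported diffeomorphism $\varphi$ of $\R$, the laws of $\mathfrak a$ and $\varphi(\mathfrak a)$ have the same null sets.

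\begin{theorem}\label{th:crossover}
If $\lambda\geq1/4$ and $m/d^{2/3}\to\tau\in(0,\infty]$, then $N^{2/3}(R_m(Y)-2)$ converges in law to $F_\tau$. Each $F_\tau$ is continuous, with values in $(0,1)$. For finite $\tau$ we have $F_\tau\geq F_\infty$ and $F_\tau\neq F_\infty$. Finally, $F_\tau\to F_\infty$ as $\tau\to\infty$.
\end{theorem}

\begin{proof}
Let $\tau<\infty$. By Propositions \ref{prop:uniform} and \ref{prop:edge}, the triple $(\Lambda_{2m+2},(x_i),(x_i'))$ is tight for the product topology (complete the finite sequences by zeros). Along any subsequence where it converges in law, Skorokhod's theorem realizes the spectra on one probability space so that the hypotheses of Proposition \ref{prop:deterministic} hold almost surely, with $\alpha$ distributed as $\mathfrak a$. This proves the convergence. It also shows that $\mathfrak a$ almost surely has properties (2) and (3). In particular $\Theta_\tau(\mathfrak a)<\mathfrak a_1$, so $F_\tau\geq F_\infty>0$ and $F_\tau\neq F_\infty$.

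For rational $z_1<z_2$, fix a smooth vector field that is positive on $(z_1,z_2)$ and zero elsewhere, and let $\varphi_t$ be its flow. Suppose that $\Theta_\tau(\mathfrak a)$ has an atom at $z$. Then for some $z_1,z_2$ there is a set $E$ of positive probability on which $\Theta_\tau=z$, property (3) holds, and $\alpha_2<z_1<\alpha_1<z_2$. By (3), $\varphi_t(E)\cap E=\emptyset$ for $t>0$. The uncountably many sets $\varphi_t(E)$ are thus disjoint, and each has positive probability by Bufetov's theorem. This is impossible, so $F_\tau$ is continuous.

For a fixed non-zero $\psi\geq0$, we have $\mathcal R_\alpha(Q_\psi)\to\infty$ when $\alpha_1\to\infty$ and the other points stay fixed. Every admissible sequence is therefore sent into $\{\Theta_\tau>z\}$ by one of the countably many $\varphi_t$ with $z_1,z_2,t$ rational. By Bufetov's theorem this set cannot be null, so $F_\tau(z)<1$.

Next we show that $\Theta_\tau(\mathfrak a)$ increases to $\mathfrak a_1$ almost surely as $\tau\to\infty$. The function $g(x)=\sinh(c\sqrt x)/(c\sqrt x)$ is non-negative and increasing on $[-\pi^2/c^2,\infty)$, and $|g|\leq1/\pi$ on the rest of the line. Choose $c>0$ so small that $g(\mathfrak a_1)>1/2$. Then $|g(\mathfrak a_i)|<g(\mathfrak a_1)$ for $i\geq2$, and $\sum_i(1+|\mathfrak a_i|)g(\mathfrak a_i)^8<\infty$. By dominated convergence, $\mathcal R_{\mathfrak a}(g^n)\to\mathfrak a_1$ as $n\to\infty$. For $n\geq4$, let $p$ be the density of a sum of $n$ independent uniform variables on $[-c,c]$. Then
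\[ g(x)^n=2\int_0^{nc}p(t)\cosh(t\sqrt x)\,dt=Q_{-2p'}(x), \]
and $p'\in H_0^1(0,\tau)$ for $\tau\geq nc$. Property (2), used for integer $\tau$, proves the claim. So $F_\tau\to F_\infty$.

Finally, if $m/d^{2/3}\to\infty$, then $R_{\lfloor\tau d^{2/3}\rfloor}(Y)\leq R_m(Y)\leq y_1$ for every fixed $\tau$ and large $d$. Letting $d\to\infty$ and then $\tau\to\infty$ gives convergence to $F_\infty$.
\end{proof}

\subsection{Consequence for the \texorpdfstring{$p_{2m+1}$}{p(2m+1)}-PPT criteria} \hfill\vspace{0.1cm}

Small environments have to be treated separately.

\begin{lemma}\label{lem:small}
There is an absolute constant $C$ such that $P_d(m,s)\leq C/N$ for all $m\geq1$ and $1\leq s<N/4$.
\end{lemma}

\begin{proof}
A diagram has $\#(\pi)\leq n/2$, and $c_++c_-\leq n+2$ by Lemma \ref{lem:two-counts}. Its weight \eqref{eq:weight} is thus at most $N$, so $\Var X_k\leq CN$ for $k\leq3$. Also $\E X_1=\E X_2=0$ and $|\E X_3|=2/\sqrt\lambda\leq2\sqrt N$. The polynomial $f=(\sqrt\lambda-y)(1+y)^2$ therefore satisfies $\E\Delta(f)^2\leq C/N$, while $\langle f\rangle=2\sqrt\lambda-2\leq-1$. Every level $m\geq1$ requires $\Tr f(Y)\geq0$, and Markov's inequality concludes.
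\end{proof}

\begin{theorem}\label{th:main}
Let $m=m_d\geq1$. Let $P_d(m,s)$ be the probability that a random state on $\C^d\otimes\C^d$ induced by $\C^s$ satisfies the $p_{2m+1}$-PPT criterion. Let $\sigma_m$ be as in \eqref{eq:a-sigma}, let $F_\tau$ be as in Definition \ref{def:Theta}, and let $F_\infty$ be the GUE Tracy--Widom distribution.
\begin{itemize}
\item[(1)] If $m/d^{2/3}\to0$, then
\[ \sup_{s\geq1}\left|P_d(m,s)-\Phi\left(\frac{s-\lambda_md^2+2}{\sigma_m}\right)\right|\underset{d\to\infty}{\longrightarrow}0. \]
\item[(2)] If $m/d^{2/3}\to\tau\in(0,\infty]$, then
\[ \sup_{s\geq1}\left|P_d(m,s)-F_\tau\left(\frac{s-4d^2}{4d^{2/3}}\right)\right|\underset{d\to\infty}{\longrightarrow}0. \]
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat an arbitrary sequence $s=s_d$, and we may pass to subsequences. If $s<N/4$, both terms of each difference tend to $0$, by Lemma \ref{lem:small} and $\lambda_m\geq1$. So assume that $\lambda\geq1/4$.

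(1) By \eqref{eq:criterion} and Theorem \ref{th:clt},
\[ P_d(m,s)=\Phi\left(\frac{N(\sqrt\lambda-\sqrt{\lambda_m})-b(\lambda)}{\sqrt{V(\lambda)}}\right)+o(1). \]
Write $s=\lambda_mN+zm$. The quantity $N(\sqrt\lambda-\sqrt{\lambda_m})/m$ is increasing in $z$, and it equals $z/(2\sqrt{\lambda_m})+o(1)$ for bounded $z$. If $z\to\pm\infty$, the argument of $\Phi$ above and the one in the statement therefore both tend to $\pm\infty$. If $z$ is bounded, then $\lambda-\lambda_m\to0$. In that case $4\lambda_mV(\lambda)=\sigma_m^2+o(1)$, and \eqref{eq:first-a} gives
\[ 2\sqrt{\lambda_m}\,b(\lambda)=-4a_3+\frac{2a_4}{\cos\theta}+o(1)=-2+o(1). \]
The two arguments then differ by $o(1)$.

(2) Write $s=4N+4zN^{1/3}$, and assume that $z$ converges in $[-\infty,\infty]$. Then $N^{2/3}(\sqrt\lambda-2)=2N^{2/3}(\sqrt{1+zN^{-2/3}}-1)$ has the same limit. We conclude by \eqref{eq:criterion} and Theorem \ref{th:crossover}.
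\end{proof}

\begin{corollary}\label{cor:window}
For arbitrary sequences $m=m_d\geq1$ and $s=s_d\geq1$, set $z_d=(s-\lambda_md^2)/\min(m,d^{2/3})$. Then $P_d(m,s)\to1$ if and only if $z_d\to+\infty$, and $P_d(m,s)\to0$ if and only if $z_d\to-\infty$.
\end{corollary}

\begin{proof}
Pass to a subsequence along which $m/d^{2/3}\to\tau\in[0,\infty]$ and $z_d$ converges in $[-\infty,\infty]$. We know that $\sigma_m$ is of order $m$, and that $(4-\lambda_m)d^2=4d^2\sin^2\theta=O(d^{2/3})$ if $\tau>0$. So the argument of $\Phi$ or $F_\tau$ in Theorem \ref{th:main} tends to $+\infty$, tends to $-\infty$ or stays bounded, according as $z_d$ does. Both distribution functions take values in $(0,1)$.
\end{proof}

\begin{corollary}\label{cor:collapse}
For $m=m_d\geq1$, let
\[ \delta_d(m):=\sup_{s\geq1}\Prob\left(\rho\text{ satisfies the }p_{2m+1}\text{-PPT criterion but is not PPT}\right). \]
If $m/d^{2/3}\to0$, then $\delta_d(m)\to1$. If $m/d^{2/3}\to\tau\in(0,\infty]$, then $\delta_d(m)\to\sup_z(F_\tau(z)-F_\infty(z))$. In particular, $\delta_d(m)\to0$ if and only if $m/d^{2/3}\to\infty$.
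\end{corollary}

\begin{proof}
By Lemma \ref{lem:gauss}, the probability in question is $P_d(m,s)-P_d(N,s)$. The case $\tau>0$ thus follows from Theorem \ref{th:main}(2), and by Theorem \ref{th:crossover} the limit vanishes only for $\tau=\infty$. If $m=o(d^{2/3})$, take $s=\lfloor4d^2+4zd^{2/3}\rfloor$ with $z$ fixed. Then $s-\lambda_md^2$ is of order $d^2/m^2$, which is much larger than $m$. So $P_d(m,s)\to1$, whereas $P_d(N,s)\to F_\infty(z)$. Now let $z\to-\infty$. The last assertion follows by passing to subsequences.
\end{proof}

Taking $m=1$ and $s=d^2$ in Theorem \ref{th:main} gives the following.

\begin{corollary}\label{cor:volume}
As $d\to\infty$, the states on $\C^d\otimes\C^d$ that satisfy the $p_3$-PPT criterion fill a fraction of the Hilbert--Schmidt volume that converges to $\Phi(2/\sqrt5)=0.8144\ldots$
\end{corollary}

\section{Extension to unequal local dimensions}\label{sec:unbalanced}

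\begin{proposition}
Consider random states on $\C^{d_1}\otimes\C^{d_2}$ induced by $\C^s$. Suppose that $N=d_1d_2\to\infty$ and that $\beta=d_1/d_2+d_2/d_1$ stays bounded. Then Theorem \ref{th:main} and Corollaries \ref{cor:window} and \ref{cor:collapse} hold with $d=\sqrt N$, provided that the argument of $\Phi$ is changed to $(s-\lambda_mN+\beta)/\sigma_m$.
\end{proposition}

\begin{proof}
The factor $d^{\,c_++c_-}$ in \eqref{eq:weight} becomes $d_1^{c_-}d_2^{c_+}$, so each weight is multiplied by $(d_2/d_1)^{(c_+-c_-)/2}$. This factor equals $1$ on pairings, is the same for a diagram and its skeleton, and is at most $C^n$. On skeletons with $\chi\geq1$ it is thus at most $C^{12\chi}$, which only affects constants. Among the diagrams with $\chi=0$, those with $r=2$ have $c_+=c_-$. For each of the types $(3)$ and $(4)$, the two diagrams have $c_+-c_-=2$ and $-2$. So Theorem \ref{th:cumulants} holds with $\E\xi_3=-\beta/\sqrt\lambda$ and $\E\xi_4=\beta/\lambda$, and Lemma \ref{lem:small} holds with another constant. The only change in the remaining proofs is that $b(\lambda)$ is multiplied by $\beta/2$.
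\end{proof}

The Gaussian window is centered at $s/N=\lambda_m-1/d_1^2-1/d_2^2$. This is consistent with the correction $-1/d_1^2$ reported in \cite[Section 7]{LM26} for the different regime where $d_2\to\infty$ first.

\section{Summary and perspectives}\label{sec:conclusion}

For random induced states on $\C^d\otimes\C^d$, the threshold $\lambda_md^2$ of Lancien and McShane is valid at every level of the hierarchy, within a window of width $\min(m,d^{2/3})$. Below level $d^{2/3}$, the verdict is governed by a single linear statistic of the spectrum of $\rho^\Gamma$. Far above this level, it is governed by the smallest eigenvalue alone. The laws $F_\tau$ describe what happens in between.

Several questions are left open. Theorem \ref{th:main} gives no rate of convergence. In particular, it does not improve the exponential bounds of Theorem \ref{th:LM} at a fixed level and far from the threshold, and one would like tail bounds that are uniform in $m$. We know $F_\tau$ only through its variational definition, and a closed formula would be of interest. Finally, the window remains to be determined when the ratio $d_2/d_1$ is unbounded.

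\appendix

\section{Extreme eigenvalues}\label{app:edge}

We prove Proposition \ref{prop:edge}. The passage from traces to the point process is Soshnikov's Laplace transform argument \cite{Sos99}, as used in \cite[Section I.5]{FS10}. Since $X_k(-Y)=(-1)^kX_k(Y)$ and the GUE is symmetric, the bounds \eqref{eq:cum-size} and \eqref{eq:cum-gue} also hold for $-Y$. It is therefore enough to treat $(x_i)$.

For even $n$, consider the non-negative polynomial
\[ J_n(y):=\left(\frac{2+y}4\right)^n=b_{n,0}+\sum_{k=1}^nb_{n,k}T_k(y),\qquad b_{n,k}=4^{-n}\binom{2n}{n+k}\leq\frac{e^{-k^2/(2n)}}{\sqrt n}. \]
We have $\langle J_n\rangle=b_{n,0}-b_{n,2}=O(n^{-3/2})$. Let $n_1,\ldots,n_r$ be even, with each $n_j/N^{2/3}$ in a fixed compact subset of $(0,\infty)$. Expand the joint cumulant of the $\Tr J_{n_j}(Y)$ in cumulants of the $X_k$, and group the terms according to $l=\lceil N^{-1/3}\max_jk_j\rceil$. By \eqref{eq:cum-gue}, it differs from its GUE analogue by at most
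\[ C\sum_{l\geq1}N^{-r/3}e^{-c(l-1)^2}\big(lN^{1/3}\big)^{r-1}e^{Cl^{3/2}}=O(N^{-1/3}). \]
The same computation with \eqref{eq:cum-size}, together with $N\langle J_{n_j}\rangle=O(1)$, shows that it is bounded. Hence
\begin{equation}\label{eq:laplace}
\E\prod_{j=1}^r\Tr J_{n_j}(Y)=\E\prod_{j=1}^r\Tr J_{n_j}(Y^{\mathrm G})+O(N^{-1/3})=O(1).
\end{equation}
Since $J_n(3)=(5/4)^n$, the case $r=1$ for $\pm Y$ and $\pm Y^{\mathrm G}$ shows that both spectra lie in $[-3,3]$, except with probability $O(e^{-cN^{2/3}})$.

Put $\hat x_i=4N^{2/3}\log(|2+y_i|/4)$, so that $\Tr J_n(Y)=\sum_ie^{t\hat x_i}$ for $t=n/(4N^{2/3})$. Let $M_r$ be the expectation of the measure $(\sum_i\delta_{\hat x_i})^{\otimes r}$, and let $M_r^{\mathrm G}$ be its GUE analogue. Their Laplace transforms are non-negative convex functions on $(0,\infty)^r$, and \eqref{eq:laplace} controls them on a grid whose mesh tends to $0$. By convexity, they are locally bounded and locally Lipschitz, uniformly in $N$. Their difference therefore tends to $0$ at every point of $(0,\infty)^r$.

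The correlation functions of the GUE at the edge converge locally uniformly to those of $\mathfrak a$ \cite{For93,TW94}. When the spectrum lies in $[-3,3]$, we have $\hat x_i-x_i\to0$ uniformly as long as one of the two numbers stays bounded. So $M_r^{\mathrm G}$ converges vaguely to the corresponding measure $M_r^{\mathfrak a}$ of the Airy process. The local bounds on the Laplace transforms give uniform integrability, so these transforms converge too. Consequently, the Laplace transform of $M_r$ converges to that of $M_r^{\mathfrak a}$ on $(0,\infty)^r$. By the continuity theorem for moment generating functions, the finite measures $e^{z_1+\cdots+z_r}M_r(dz)$ converge weakly to $e^{z_1+\cdots+z_r}M_r^{\mathfrak a}(dz)$.

It follows that all joint moments of the counts $|\{i:\hat x_i>z\}|$, for finitely many values of $z$, converge to those of the Airy process. Each limiting count has the law of a sum of independent Bernoulli variables with finite total mean, so it has exponential moments. The counts therefore converge jointly in law. This is the convergence in law of any fixed number of largest $\hat x_i$, and hence of the largest $x_i$. \qed

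\section{Chebyshev coefficients of the optimal test polynomial}\label{app:coefficients}

Let $\hat a_k$ be the coefficient of $T_k$ in $f_m$. We show that it equals the number $a_k$ of \eqref{eq:a-sigma} for $1\leq k\leq2L+1$.

The recurrence for the $U_j$ gives $(y-2\cos\theta)q_m=\sqrt{2/L}\,\sin\theta\,U_{L-1}$. For $1\leq j<L$, we also have $(4-y^2)U_{j-1}U_{L-1}=T_{L-j}-T_{L+j}$. Since $\sin((L\mp j)\theta)=\pm\sin(j\theta)$, we obtain
\[ (4-y^2)f_m=\frac{2\sin\theta}L\sum_{k=1}^{2L-1}\sin(k\theta)\,T_k. \]
Now $4-y^2=2-T_2$, so comparing coefficients yields
\[ 2\hat a_k-\hat a_{k-2}-\hat a_{k+2}=\frac{2\sin\theta}L\sin(k\theta),\qquad3\leq k\leq2L-1. \]
As $\deg f_m=2L-3$, we have $\hat a_k=0$ for $2L-2\leq k\leq2L+1$. These four values and the recurrence determine $\hat a_{2L-3},\ldots,\hat a_1$.

The numbers $a_k$ satisfy the same recurrence. Indeed, $(2L-k)\omega_k$ is affine on each parity class, and
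\[ 2\sin(k\theta)-\sin((k-2)\theta)-\sin((k+2)\theta)=4\sin^2\theta\,\sin(k\theta). \]
They also vanish for $2L-2\leq k\leq2L+1$, because $2L\theta=2\pi$. Hence $\hat a_k=a_k$. \qed

\begin{thebibliography}{HHH96}

\bibitem[Aub12]{Aub12} G.~Aubrun. Partial transposition of random states and non-centered semicircular distributions. \emph{Random Matrices Theory Appl.} 1 (2012), 1250001.

\bibitem[BN13]{BN13} T.~Banica and I.~Nechita. Asymptotic eigenvalue distributions of block-transposed Wishart matrices. \emph{J. Theoret. Probab.} 26 (2013), 855--869.

\bibitem[BTL12]{BTL12} U.~T.~Bhosale, S.~Tomsovic and A.~Lakshminarayan. Entanglement between two subsystems, the Wigner semicircle and extreme value statistics. \emph{Phys. Rev. A} 85 (2012), 062331.

\bibitem[Buf18]{Buf18} A.~I.~Bufetov. Quasi-symmetries of determinantal point processes. \emph{Ann. Probab.} 46 (2018), 956--1003. Numbering as in arXiv:1409.2068.

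\bibitem[Car24]{Car24} J.~Carrasco, M.~Votto, V.~Vitale, C.~Kokail, A.~Neven, P.~Zoller, B.~Vermersch and B.~Kraus. Entanglement phase diagrams from partial transpose moments. \emph{Phys. Rev. A} 109 (2024), 012422.

\bibitem[Elb20]{Elb20} A.~Elben et al. Mixed-state entanglement from local randomized measurements. \emph{Phys. Rev. Lett.} 125 (2020), 200501.

\bibitem[FS10]{FS10} O.~N.~Feldheim and S.~Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geom. Funct. Anal.} 20 (2010), 88--123.

\bibitem[For93]{For93} P.~J.~Forrester. The spectrum edge of random matrix ensembles. \emph{Nuclear Phys. B} 402 (1993), 709--728.

\bibitem[F\'S13]{FS13} M.~Fukuda and P.~\'Sniady. Partial transpose of random quantum states: exact formulas and meanders. \emph{J. Math. Phys.} 54 (2013), 042202.

\bibitem[HHH96]{HHH96} M.~Horodecki, P.~Horodecki and R.~Horodecki. Separability of mixed states: necessary and sufficient conditions. \emph{Phys. Lett. A} 223 (1996), 1--8.

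\bibitem[Joh98]{Joh98} K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91 (1998), 151--204.

\bibitem[KMS07]{KMS07} T.~Kusalik, J.~A.~Mingo and R.~Speicher. Orthogonal polynomials and fluctuations of random matrices. \emph{J. Reine Angew. Math.} 604 (2007), 1--46.

\bibitem[LM26]{LM26} C.~Lancien and K.~McShane. Moment-based PPT criteria for random bipartite states. arXiv:2607.11369, 2026.

\bibitem[LZ04]{LZ04} S.~K.~Lando and A.~K.~Zvonkin. \emph{Graphs on Surfaces and Their Applications}. Springer, 2004.

\bibitem[ME26]{ME26} D.~Miller and J.~Eisert. Detecting entanglement from few partial transpose moments and their decay via weight enumerators. arXiv:2604.12576, 2026.

\bibitem[Oko00]{Oko00} A.~Okounkov. Random matrices and random permutations. \emph{Int. Math. Res. Not.} 2000, no.~20, 1043--1095.

\bibitem[Per96]{Per96} A.~Peres. Separability criterion for density matrices. \emph{Phys. Rev. Lett.} 77 (1996), 1413--1415.

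\bibitem[Sos99]{Sos99} A.~Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. \emph{Comm. Math. Phys.} 207 (1999), 697--733.

\bibitem[Sze75]{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem[TW94]{TW94} C.~A.~Tracy and H.~Widom. Level-spacing distributions and the Airy kernel. \emph{Comm. Math. Phys.} 159 (1994), 151--174.

\bibitem[YIG21]{YIG21} X.-D.~Yu, S.~Imai and O.~G\"uhne. Optimal entanglement certification from moments of the partial transpose. \emph{Phys. Rev. Lett.} 127 (2021), 060504. Table II is in Appendix D of arXiv:2103.06897.

\bibitem[\.ZS01]{ZS01} K.~\.Zyczkowski and H.-J.~Sommers. Induced measures in the space of mixed quantum states. \emph{J. Phys. A} 34 (2001), 7111--7125.

\end{thebibliography}

\end{document}
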